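\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{mydef}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ci}{\mathrm{i}}
\newcommand{\PSO}{\mathrm{PSO}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{\bf Characterising Gaussian Stein operators: a median rule, rates and undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study which polynomial Stein operators for the standard Gaussian distribution are characterising, and how well they control the distance to normality. For almost every operator of a given degree $m\ge2$, the answer is governed by a median $r$ of the real parts of the non-trivial roots of its symbol. Apart from one tie, which arises only for even $m$ and is settled by a sign, the operator is characterising exactly when $r$ is smaller than the least positive root. For these characterising operators, the Stein discrepancy controls the total variation distance linearly if $r<0$, and with critical H\"older exponent $1-r$ if $r>0$. We also prove the conjecture of Azmoodeh, Gasbarra and Gaunt that the operators $\partial^m-H_m$, and their Rodrigues counterparts, are characterising for every $m$. No effective rule covers all operators: the characterising property is undecidable, and in fact $\Pi^0_2$-complete, already for operators with integer coefficients and degree below a fixed bound. Moreover, no computable rate is valid for all characterising operators.
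\end{abstract}

\section{Introduction}

Two definitions fix the subject of this paper. The first comes from Azmoodeh, Gasbarra and Gaunt \cite{AGG22}. Throughout, $N$ is a standard Gaussian random variable, $\gamma$ is its density, $H_m$ is the monic Hermite polynomial of degree $m$, and $\partial=\mathrm d/\mathrm dx$.

\begin{mydef}[\textbf{Characterising Stein operators}]\label{def:char}
An operator $S=\sum a_{jk}x^j\partial^k$, with finitely many real coefficients $a_{jk}$, is a \textbf{polynomial Stein operator} for $N$, written $S\in\PSO(N)$, if $\E[Sf(N)]=0$ for every Schwartz function $f$. It is \textbf{characterising} if every real random variable $X$ with $\E[Sf(X)]=0$ for all such $f$ has the law of $N$.
\end{mydef}

\begin{mydef}[\textbf{Stein discrepancy}]
The \textbf{degree} $m$ of $S$ is the largest value of $j+k$ with $a_{jk}\ne0$. Put $\|f\|_m=\max_{j+k\le m}\sup_x|x^jf^{(k)}(x)|$. The \textbf{discrepancy} of a random variable $W$ is
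\[
\Delta_S(W)=\sup\big\{|\E[Sf(W)]|:\ f\in C_c^\infty(\R),\ \|f\|_m\le1\big\}.
\]
\end{mydef}

Stein's method \cite{Ste72,NP12} rests on two properties of the operator $G=\partial-x$. It is characterising, and its discrepancy controls the total variation distance: $\dtv(W,N)\le C\Delta_G(W)$. It was shown in \cite{AGG22} that $\PSO(N)$ is the right ideal of the Weyl algebra generated by $G$, and that some of its non-zero elements are not characterising. That paper asks why $G$ is so effective compared with the other operators (its question (Q1)), and raises the problem of which operators are characterising (its question (Q3)).

Previous work on (Q3) treats particular families, mainly through the differential equation for the characteristic function \cite{AGG23,AGG22}. Even for the operators $\partial^m-H_m$ of Goldstein and Reinert \cite{GR05}, the characterisation in \cite{AGG22} is restricted, when $m\geq4$, to symmetric infinitely divisible laws. It was conjectured there that the restriction can be removed.

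We answer (Q3) in two ways. In Section \ref{sec:typ} we settle it for almost every operator. The terms of highest degree in $S$ define a polynomial, the symbol, which always has the root $1$. Theorem \ref{thm:median} decides the characterising property by comparing the least positive root with a median $r$ of the real parts of the roots other than $1$. One tie, in even degree, requires the sign of a distinguished solution as well. The key point is that a non-negative solution of the adjoint equation cannot be dominated by oscillating terms. This also proves the conjecture above (Corollary \ref{cor:conj}).

The same point can be made quantitative, which addresses (Q1). For almost every characterising operator, Theorem \ref{thm:rate} shows that the linear bound enjoyed by $G$ holds exactly when $r<0$. When $r>0$ the Stein equation has, in general, no solution of moderate growth. Nevertheless $\dtv\le C\Delta_S^\theta$ holds for $0<\theta<1-r$, and it fails for $\theta>1-r$.

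In Section \ref{sec:gen} we show that the exceptional operators admit no effective classification. By Theorem \ref{thm:undec}, the sets of the form $\{a:S_a\text{ is characterising}\}$, where $S_a$ is a polynomial family of Gaussian Stein operators with integer coefficients, are exactly the $\Pi^0_2$ sets. So (Q3) is strictly harder than the halting problem. The construction also gives characterising operators whose rates are worse than any prescribed computable rate.

The use of sines to express Diophantine equations goes back to Richardson \cite{Ric68}, and Laczkovich \cite{Lac03} removed the constant $\pi$ from that argument. Their one-variable functions involve nested sines, which take one outside the holonomic class. A related coding, by nested integer parts, is due to Adamczewski and Konieczny \cite{AK22}. We follow the same broad strategy with polynomial phases only. Our problem also differs from the zero and positivity problems studied in \cite{COW16,IS23}, because a Stein operator comes without initial conditions. All of its solutions compete with the Gaussian, so we must build operators that have no unwanted solutions (Proposition \ref{prop:real}).

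\begin{rem}[\textbf{Note on test functions}]
By density, replacing the Schwartz class by $C_c^\infty(\R)$ does not change Definition \ref{def:char}. Thus $S$ is characterising if and only if $\Delta_S(W)=0$ forces $W$ to be standard Gaussian. No moment or smoothness condition is imposed on $W$.
\end{rem}

\section{Auxiliary background}

\subsection{Symbols in the Weyl algebra}

The formal adjoint of $S$ is $S^*=\sum a_{jk}(-\partial)^kx^j$. A law $\nu$ satisfies the Stein identity for $S$ if and only if $S^*\nu=0$ in the sense of distributions. By a \emph{solution} we mean a solution of $S^*u=0$.

The \emph{symbol} of an operator of degree $m$ is $\sigma_S(\lambda)=\sum_k a_{m-k,k}\lambda^k$. Under composition, degrees add and symbols multiply. By \cite[Theorem 3.1]{AGG22}, the elements of $\PSO(N)$ are the products $G\Lambda$, where $\Lambda$ is any differential operator with real polynomial coefficients. Hence those of degree at most $m$ form the finite-dimensional space
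\[
\mathcal P_m=\{G\Lambda:\ \deg\Lambda\le m-1\},
\]
and $\sigma_{G\Lambda}(\lambda)=(\lambda-1)\sigma_\Lambda(\lambda)$. ``Almost every'' refers to Lebesgue measure on $\mathcal P_m$.

\begin{mydef}[\textbf{Regular operators}]
An operator $S\in\PSO(N)$ of degree $m=n+1\ge2$ is \textbf{regular} if $\sigma_S$ has $m$ distinct non-zero complex roots. We label them $\lambda_0=1$ and $\lambda_1,\dots,\lambda_n$, with $\re\lambda_1\ge\dots\ge\re\lambda_n$, and put
\[
r=\re\lambda_{\lfloor n/2\rfloor+1},\qquad
\ell=\min\{\lambda>0:\ \sigma_S(\lambda)=0\}\in(0,1].
\]
\end{mydef}

\subsection{Asymptotics of solutions}

Let $S$ be regular. Then $S^*$ has order $m$ and constant leading coefficient, so its distributional solutions are smooth and form a space of dimension $m$. The vector $Y=(u,u'/x,\dots,u^{(n)}/x^n)$ satisfies $Y'=xA(x)Y$, where $A$ is holomorphic at infinity and $A(\infty)$ is a companion matrix with the distinct eigenvalues $-\lambda_j$. The classical theorem on such systems \cite[Theorem 12.3]{Was87} gives solutions $u_j^\pm$ and constants $a_j,b_j$ with
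\begin{equation}\label{eq:asym}
\partial^ku_j^\pm(x)=(-\lambda_jx)^k|x|^{a_j}e^{-\lambda_jx^2/2+b_jx}(1+o(1)),\qquad x\to\pm\infty,\quad 0\le k\le n.
\end{equation}
We use these for $1\le j\le n$ and set $u_0^\pm=\gamma$. As the equation is real, we may take $u_j^\pm$ real for real $\lambda_j$, and conjugate for conjugate roots. For $0\le j\le n$ and $R\to\infty$,
\begin{equation}\label{eq:scale}
|u_j^\pm(\pm R)|=e^{-\re\lambda_jR^2/2+O(R)},\qquad
\frac{u_j^\pm(\pm(R+s/R))}{u_j^\pm(\pm R)}\longrightarrow e^{-\lambda_js},
\end{equation}
locally uniformly in $s$. The limits are linearly independent. So, for each sign, every solution has a unique expansion $u=\sum_{j=0}^nc_j^\pm(u)u_j^\pm$.

For $j\ge1$, the functions $v_j^\pm=(\partial+x)u_j^\pm\sim(1-\lambda_j)xu_j^\pm$ also satisfy \eqref{eq:scale}.

\subsection{Diophantine sets}

A set $A\subseteq\N_0$ is $\Pi^0_2$ if it has the form $\{a:\forall b\,\exists c\ \mathcal R(a,b,c)\}$ with $\mathcal R$ decidable. It is $\Pi^0_2$-\emph{complete} if, in addition, every $\Pi^0_2$ set reduces to it by a computable map. Neither a complete set nor its complement is computably enumerable.

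\begin{thm}[\textbf{Davis--Putnam--Robinson--Matiyasevich}, see \cite{Mat93}]\label{thm:dprm}
Every computably enumerable subset of $\Z^k$ is a coordinate projection of the set of integer zeros of a polynomial with integer coefficients.
\end{thm}

Apply this to $\{(a,y_1)\in\N_0^2:\forall b\le y_1\,\exists c\ \mathcal R(a,b,c)\}$. We obtain, for each $\Pi^0_2$ set $A$, a polynomial $P\in\Z[a,y_1,\dots,y_d]$ such that, for $a\in\N_0$,
\begin{equation}\label{eq:pi2}
a\in A\iff y_1\text{ is unbounded on }\{y\in\Z^d:\ P(a,y)=0\}.
\end{equation}

\section{Characterising feature of typical elements of $\PSO(N)$}\label{sec:typ}

We first determine what positivity implies for a regular operator. We then count the solutions that survive, and finally make the argument quantitative. We write $t_+$ and $t_-$ for the positive and negative parts of $t$.

\subsection{Positivity and the Goldstein--Reinert operators}

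\begin{lem}\label{lem:amp}
Let $S$ be regular and fix a sign. For a solution $u$, put $A_j=c_j^\pm(u)u_j^\pm(\pm R)$ and $I_R=\pm[R,R+1]$. There are $C$ and $R_0$, depending only on $S$, such that the following hold for $R\ge R_0$.
\begin{itemize}
\item[(a)] $\max_j|A_j|\le CR\int_{I_R}|u|$. The same holds with $u$ and $u_j^\pm$ replaced by $(\partial+x)u$ and $v_j^\pm$, $j\ge1$.
\item[(b)] If $u$ is real, then $\max_j|A_j|\le C\sum_{\lambda_j\in\R}(A_j)_++CR\int_{I_R}u_-$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\psi$ be the convolution of $\mathbf 1_{[0,1]}$ with the functions $e^{s\re\lambda_j}\mathbf 1_{[0,2\pi/|\operatorname{Im}\lambda_j|]}(s)$, one for each non-real root. It is bounded, non-negative, positive on an interval, and compactly supported in $[0,\infty)$. The integral $\int\psi(s)e^{-\lambda_js}\,ds$ vanishes for non-real $\lambda_j$ and is positive for real $\lambda_j$.

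Put $A=\max_j|A_j|$ and $U(s)=u(\pm(R+s/R))$. By \eqref{eq:scale}, on the support of $\psi$ we have $U(s)=\sum_jA_je^{-\lambda_js}+o(A)$, uniformly in $u$. Linear independence of the exponentials gives $A\le C\int\psi|U|$ for large $R$. This proves (a), and the argument for the $v_j^\pm$ is identical. If $u$ is real, then
\[
\int\psi|U|=\int\psi U+2\int\psi U_-\le C\sum_{\lambda_j\in\R}(A_j)_++o(A)+CR\int_{I_R}u_-.
\]
Absorbing the term $o(A)$ proves (b).
\end{proof}

\begin{prop}\label{prop:pos}
Let $S$ be regular and let $u$ be a non-negative integrable solution. Then $c_j^\pm(u)=0$ whenever $\re\lambda_j<\ell$. In particular, $S$ is characterising if $\re\lambda_1<\ell$.
\end{prop}

\begin{proof}
By Lemma \ref{lem:amp}(a) and \eqref{eq:scale}, integrability forces $c_j^\pm(u)=0$ when $\re\lambda_j<0$. The remaining real roots are at least $\ell$. As $u_-=0$, part (b) gives $|A_j|\le e^{-\ell R^2/2+O(R)}$ for every $j$. Comparing with \eqref{eq:scale} proves the first claim. If $\re\lambda_1<\ell$, it follows that $u$ is a multiple of $\gamma$.
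\end{proof}

The next result proves the conjectures of \cite[Section 4.2]{AGG22} on the Goldstein--Reinert operators and on the operators derived there from the Rodrigues formula. We normalise the latter to have real coefficients.

\begin{cor}\label{cor:conj}
For every $m\ge1$, the operators $\partial^m-H_m(x)$ and $\Ci^mH_m(-\Ci\partial)-x^m$ are characterising.
\end{cor}

\begin{proof}
For $m=1$ both equal $G$. For $m\ge2$ both have symbol $\lambda^m-1$. They are therefore regular, with $\re\lambda_1=\cos(2\pi/m)<1=\ell$.
\end{proof}

\begin{rem}
The operators $H_k\partial^t-H_{k+t}$ with $k\ge1$ are not regular, and the corresponding statement for them is false. The half-normal law satisfies the Stein identity for $x\partial-H_2$, since $\int_0^\infty(xf\gamma)'\,dx=0$. The point mass at $0$ satisfies it whenever $k$ is odd and $t$ is even. The assertions about these operators in \cite[Section 4.2]{AGG22} thus need further assumptions on the competing law. We do not use them.
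\end{rem}

\subsection{The median rule}

Let $S$ be regular, and let $\mu_+,\mu_-$ be real numbers different from $\re\lambda_1,\dots,\re\lambda_n$. Let $E(\mu_+,\mu_-)$ be the space of solutions $u$, taken modulo multiples of $\gamma$, such that for both signs
\[
c_j^\pm(u)=0\quad\text{whenever } j\ge1\text{ and }\re\lambda_j<\mu_\pm .
\]
These conditions are stable under conjugation, so the dimension is the same for real and for complex solutions. We write $E(\mu)=E(\mu,\mu)$ and $k(\mu)=\#\{j\ge1:\re\lambda_j>\mu\}$.

\begin{mydef}[\textbf{Typical operators}]\label{def:typ}
A regular operator is \textbf{typical} if:
\begin{itemize}
\item[(i)] none of $\lambda_1,\dots,\lambda_n$ has real part $0$ or $1$, and two of them have the same real part only when they are conjugate;
\item[(ii)] $\dim E(\mu_+,\mu_-)=\big(k(\mu_+)+k(\mu_-)-n\big)_+$ for all $\mu_+,\mu_-$ as above.
\end{itemize}
\end{mydef}

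\begin{thm}\label{thm:median}
Let $m\ge2$. Almost every element of $\mathcal P_m$ is typical of degree $m$. For a typical operator $S$ of degree $m$, the following hold.
\begin{itemize}
\item[(a)] If $r<\ell$, then $S$ is characterising.
\item[(b)] If $r>\ell$, or if $r=\ell$ and $m$ is odd, then $S$ is not characterising.
\item[(c)] Suppose that $r=\ell$ and $m$ is even. The real solutions bounded by $e^{-\ell x^2/2+o(x^2)}$ as $|x|\to\infty$ are spanned by $\gamma$ and one further solution $u_*$, which has constant sign near each of $+\infty$ and $-\infty$. The operator $S$ is characterising if and only if these two signs differ.
\end{itemize}
\end{thm}

\begin{ex}\label{ex:basic}
Condition (ii) is automatic when $\lambda_1,\dots,\lambda_n$ have the same real part. The following operators are therefore typical.

(a) The operator $G(\partial-2x)$ has $r=2$ and $\ell=1$, so it is not characterising. Indeed, the skew-normal density $2\gamma(x)\int_{-\infty}^x\gamma$ is a solution.

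(b) For $0<r<1$, the operator $G(\partial^2-2rx\partial+x^2)$ has median $r$ and $\ell=1$, so it is characterising.

(c) The operator $G(\partial-x/2)$ has $r=\ell=1/2$. Here $u_*=\gamma(x)\int_0^xe^{y^2/4}\,dy$ is odd, so the operator is characterising.
\end{ex}

The following lemma is proved in Appendix \ref{app}. The norm in part (a) is the total variation norm of a signed measure.

\begin{lem}\label{lem:fred}
\begin{itemize}
\item[(a)] Let $S$ be regular, and suppose that $\sigma_S$ has no purely imaginary root. There is $C$ such that, for every $W$ with law $\nu$, some real integrable solution $u$ with $\int u=0$ satisfies $\|\nu-\gamma-u\|\le C\Delta_S(W)$.
\item[(b)] For $m\geq2$, almost every element of $\mathcal P_m$ is typical of degree $m$.
\end{itemize}
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:median}]
The first assertion is Lemma \ref{lem:fred}(b). Let $S$ be typical, and let $\eta>0$ be smaller than every gap between distinct numbers among $0,1,\re\lambda_1,\dots,\re\lambda_n$. Condition (ii) gives
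\begin{equation}\label{eq:med}
E(\mu)\ne0\iff\mu<r.
\end{equation}
By Proposition \ref{prop:pos}, every probability solution lies in $E(\ell-\eta)$.

(a) Here $E(\ell-\eta)=0$, so the only probability solution is $\gamma$.

(b) Suppose first that $\ell=1$, so that $r>1$. A non-zero element of $E(1+\eta)$ is represented by a real solution $u=O(\gamma)$ that is not a multiple of $\gamma$. For large $C$, the solution $u+C\gamma$ is positive. Normalising it gives a non-Gaussian probability solution.

Suppose now that $\ell=\lambda_j<1$, and put $k=k(\ell-\eta)$. The hypothesis gives $2k\ge n+2$, while $k(\ell+\eta)=k-1$ by (i). Hence
\[
\dim E(\ell-\eta)-\dim E(\ell+\eta)=2.
\]
The map $u\mapsto(c_j^+(u),c_j^-(u))$ on $E(\ell-\eta)$ has kernel $E(\ell+\eta)$, so it is onto $\R^2$. A real solution with image $(1,1)$ is integrable and positive near both ends. Adding a large multiple of $\gamma$ and normalising again gives a non-Gaussian probability solution.

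(c) Now $\ell=\lambda_j<1$ and $2k(\ell-\eta)=n+1$. So $E(\ell-\eta)$ is spanned by one element $u_*$. By Lemma \ref{lem:amp}(a), the solutions with the stated bound are the combinations of $\gamma$ and $u_*$. Condition (ii) also gives
\[
E(\ell+\eta,\ell-\eta)=E(\ell-\eta,\ell+\eta)=0.
\]
Thus both numbers $c_j^\pm(u_*)$ are non-zero, and they determine the signs of $u_*$ near $\pm\infty$. If the signs agree, we conclude as in (b). If they differ, then $cu_*+c'\gamma$ is negative near one end whenever $c\ne0$, so $S$ is characterising.
\end{proof}

\subsection{Rates of normal approximation}

\begin{thm}\label{thm:rate}
Let $S$ be typical and characterising.
\begin{itemize}
\item[(a)] If $r<0$, there is $C$ such that $\dtv(W,N)\le C\Delta_S(W)$ for all $W$.
\item[(b)] If $r>0$, a bound $\dtv(W,N)\le C_\theta\Delta_S(W)^\theta$, valid for all $W$, holds for every $\theta\in(0,1-r)$ and for no $\theta>1-r$.
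\end{itemize}
\end{thm}

\begin{rem}
By Example \ref{ex:basic}(b), every number in $(0,1)$ occurs as a critical exponent in degree three. We make no claim at the endpoint $\theta=1-r$.

In case (b), the usual route through the Stein equation is closed. By \eqref{eq:med} there is a rapidly decreasing solution $u\ne0$ with $\int u=0$. If $h\in C_c^\infty(\R)$ and $\int hu\ne0$, integration by parts shows that $Sf=h-\E[h(N)]$ has no solution with $f,\dots,f^{(m)}$ of polynomial growth.
\end{rem}

Our lower bounds, here and in Section \ref{sec:gen}, come from truncating signed solutions.

\begin{lem}\label{lem:trunc}
Let $0\ne S\in\PSO(N)$, let $u$ be a real integrable solution with $\int u=0$, and put $\delta=\int(\gamma+u)_-$. If $W$ has density $(\gamma+u)_+/(1+\delta)$, then $\Delta_S(W)\le C_S\delta$ and $\dtv(W,N)\ge\frac12\|u\|_{L^1}-\delta$.
\end{lem}

\begin{proof}
The density of $W$ is within $2\delta$ in $L^1$ of the solution $\gamma+u$, and $\sup|Sf|\le C\|f\|_m$.
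\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Put $\delta=\Delta_S(W)$, take $u$ from Lemma \ref{lem:fred}(a), and put $\varepsilon=\|u\|_{L^1}$. Then
\begin{equation}\label{eq:eps}
\dtv(W,N)\le\varepsilon+C\delta,\qquad \int(\gamma+u)_-\le C\delta,\qquad\varepsilon\le2+C\delta.
\end{equation}
By Lemma \ref{lem:amp}(a), integrable solutions lie in $E(0)$.

(a) By \eqref{eq:med} we have $E(0)=0$. So $u$ is a multiple of $\gamma$ with integral zero, and $\varepsilon=0$.

(b) Theorem \ref{thm:median} gives $r\le\ell$, and hence $r<1$. Suppose that the bound fails for some $\theta\in(0,1-r)$. Then $\dtv(W,N)/\delta^\theta\to\infty$ along a sequence of random variables, with $\delta>0$ because $S$ is characterising. Thus $\delta\to0$, and eventually $\varepsilon\ge\delta^\theta$. Passing to a subsequence, $u/\varepsilon$ tends to an integrable solution $\bar u\ne0$ with $\int\bar u=0$. In particular, $\bar u$ is not a multiple of $\gamma$.

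Define $R$ by $e^{-R^2/2}=\delta$. Put $\alpha_j^\pm=c_j^\pm(u/\varepsilon)$, which tends to $c_j^\pm(\bar u)$. We apply Lemma \ref{lem:amp}(b) to $\gamma+u$, for which $A_0=O(\delta)$. Using \eqref{eq:eps} and dividing by $\varepsilon$, we get
\begin{equation}\label{eq:key}
\max_{j\ge1}|\alpha_j^\pm u_j^\pm(\pm R)|\le C\sum_{j\ge1,\ \lambda_j\in[\ell,\infty)}(\alpha_j^\pm)_+\,u_j^\pm(\pm R)+CRe^{-(1-\theta)R^2/2}.
\end{equation}
By \eqref{eq:scale}, it follows that $c_j^\pm(\bar u)=0$ whenever $\re\lambda_j<\min(\ell,1-\theta)$.

If $r<\ell$, this puts $\bar u$ in $E(r+\eta)=0$, a contradiction. If $r=\ell=\lambda_j$, we are in case (c) of Theorem \ref{thm:median}, and modulo $\gamma$ the solution $\bar u$ is a non-zero multiple of $u_*$. As $S$ is characterising, $c_j^\pm(\bar u)<0$ for one of the signs. For that sign, the $j$th term eventually disappears from the right side of \eqref{eq:key}. The right side is then $o(u_j^\pm(\pm R))$, which contradicts $c_j^\pm(\bar u)\ne0$.

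For sharpness, take $\mu\in(0,r)$ close to $r$. By \eqref{eq:med} there is a real solution $u\ne0$ with $\int u=0$ and $|u|\le Ce^{-\mu x^2/2}$. For $1<q<1/(1-\mu)$ and $t>0$,
\[
\int(\gamma+tu)_-\le t^q\int|u|^q\gamma^{1-q}=O(t^q).
\]
As $t\to0$, Lemma \ref{lem:trunc} gives random variables with $\dtv\ge ct$ and $\Delta_S=O(t^q)$. So a valid exponent satisfies $\theta\le1/q$. Letting $q\to1/(1-\mu)$ and $\mu\to r$ gives $\theta\le1-r$.
\end{proof}

\section{A general result on the complexity of Stein characterisations}\label{sec:gen}

We now drop all regularity assumptions.

\begin{thm}\label{thm:undec}
\begin{itemize}
\item[(a)] A set $A\subseteq\N_0$ is $\Pi^0_2$ if and only if there are finitely many polynomials $c_{jk}\in\Z[a]$ such that the operators $S_a=\sum c_{jk}(a)x^j\partial^k$ belong to $\PSO(N)$ for all $a\in\N_0$, and
\[
A=\{a\in\N_0:\ S_a\text{ is characterising}\}.
\]
\item[(b)] The set of characterising elements of $\PSO(N)$ with integer coefficients is $\Pi^0_2$-complete, and hence undecidable. There is $m_0$ such that this remains true within $\mathcal P_{m_0}$.
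\item[(c)] For every computable $g:\N\to\N$ there are a characterising $S\in\PSO(N)$ with integer coefficients, a constant $c>0$ and random variables $W_b$ such that, for all large $b$,
\[
\dtv(W_b,N)\ge c/b^2\qquad\text{and}\qquad\Delta_S(W_b)\le1/g(b).
\]
\end{itemize}
\end{thm}

\begin{rem}
The construction is explicit. Applied to a Diophantine definition of the twin primes, it produces an operator with integer coefficients that is characterising if and only if there are infinitely many twin primes. We have not tried to make $m_0$ small.
\end{rem}

The proof has three ingredients. The first gives the upper bound on the complexity. It says that an operator is characterising exactly when one-sided versions of the Stein equation can be solved approximately.

\begin{lem}\label{lem:upper}
An operator $S\in\PSO(N)$ is characterising if and only if, for every $k\in\N_0$, every $l\in\N$ and each of $h=\pm G(x^k\gamma)$, there is $Q\in\Q[x]$ with $\sup_x\big(h-S(Q\gamma)\big)<1/l$.
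\end{lem}

\begin{proof}
The functions $Q\gamma$ are dense in the Schwartz class. If the condition holds and $X$ satisfies the Stein identity for $S$, then $\E[G(x^k\gamma)(X)]=0$ for every $k$. So $X$ satisfies the Stein identity for $G$, and is Gaussian.

Conversely, suppose that the condition fails for some $h$ and $l$. Then $h$ is at distance at least $1/l$ in $C_0(\R)$ from the convex cone $\{Sf-v:\ f\text{ Schwartz},\ 0\le v\in C_0(\R)\}$. By the Hahn--Banach theorem there is a finite measure $\nu\ge0$ with $S^*\nu=0$ and $\int h\,d\nu>0$. Since $\E[h(N)]=0$, the normalisation of $\nu$ is a non-Gaussian probability solution.
\end{proof}

The second ingredient builds operators with prescribed solutions. Let $\mathcal E$ be the ring of real-valued functions that are finite sums $\sum_jr_j(x)e^{\Ci\phi_j(x)}$, with $r_j\in\Q(\Ci)[x]$, $\phi_j\in\Z[x]$ and $\phi_j(0)=0$. Put
\[
\rho(x)=\exp\big((x+1)^{-2}-1-x^2/2\big).
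\]
On $[0,\infty)$, the ratio $\rho/\gamma$ lies between two positive constants. The singularity at $-1$ will exclude unwanted solutions.

\begin{prop}\label{prop:real}
Let $0\ne\Theta\in\mathcal E$ and $p=\Theta\rho\,\mathbf 1_{(0,\infty)}$. There is $S\in\PSO(N)$ with integer coefficients whose real tempered solutions are exactly the linear combinations of $\gamma$ and $p$. It is characterising if and only if $\Theta$ is unbounded both above and below on $[0,\infty)$.

If $(\Theta_a)_{a\in\N_0}$ is a family of such functions, with fixed $\phi_j$ and with $r_j\in\Q(\Ci)[a,x]$, then the coefficients of $S$ can be taken in $\Z[a]$.
\end{prop}

\begin{proof}
\emph{Step 1: an injective annihilator.} For $l\in\Z$, the function $e_{j,l}=(x+1)^l\rho e^{\Ci\phi_j}$ is annihilated, away from $-1$, by
\[
D_{j,l}=(x+1)^3(\partial+x-\Ci\phi_j')+2-l(x+1)^2.
\]
We claim that $D_{j,l}$ is injective on distributions. On each side of $-1$, an element of its kernel is a multiple of $e_{j,l}$. Up to a smooth non-vanishing factor, $e_{j,l}$ has constant sign there and grows faster than every power of $1/|x+1|$. It therefore does not extend to a distribution across $-1$, so the element is supported at $-1$. On such distributions $D_{j,l}-2$ lowers the order, which proves the claim.

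For each $j'$, the operator $D_{j,l}$ preserves the span of $\{e_{j',l'}:l'\in\Z\}$. Moreover $D_{j,l}e_{j,l'}=(l'-l)e_{j,l'+2}$. Treating one index $j$ at a time, we can therefore annihilate any finite set of the $e_{j,l}$ by a product of these operators. Now $(\partial+x)(\Theta\rho)$ is a finite combination of the $e_{j,l}$. So on $(-1,\infty)$ it is annihilated by an operator $L$ that is injective on distributions, has coefficients in $\Q(\Ci)[x]$, and does not depend on $a$.

\emph{Step 2: a system with the right solutions.} All derivatives of the $e_{j,l}$ at $0$ lie in $\Q(\Ci)$. Hence
\[
L(\partial+x)p=q(\partial)\delta_0,
\]
where $q$ is a polynomial with coefficients in $\Q(\Ci)[a]$. For each $a$ we have $q\ne0$, because $L$ is injective and $p$ is not a multiple of $\gamma$. Fix $k$ at least as large as the degree of $q$ for every $a$, and consider
\begin{equation}\label{eq:system}
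x^{k+1}L(\partial+x)u=0,\qquad\big(q(\partial)x+q'(\partial)\big)L(\partial+x)u=0.
\end{equation}
The first equation says that $L(\partial+x)u=y(\partial)\delta_0$ for a polynomial $y$ of degree at most $k$. Since $xy(\partial)\delta_0=-y'(\partial)\delta_0$, the second says that $qy'=q'y$, that is, $y=cq$ for a constant $c$. By injectivity of $L$, this means that $(\partial+x)(u-cp)=0$. So the solutions of \eqref{eq:system} are the combinations of $\gamma$ and $p$.

Taking real and imaginary parts gives four operators $T_1,\dots,T_4$, with coefficients in $\Q[a,x]$, whose common real kernel is the real span of $\gamma$ and $p$.

\emph{Step 3: a single operator.} We adapt the familiar identity $\ker T^*T=\ker T$. A tempered distribution $u$ is determined by its coefficients $\hat u_k$ in the orthonormal basis of Hermite functions, and these grow at most polynomially. So
\[
[u,v]=\sum_{k\ge0}2^{-k}\hat u_k\hat v_k
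\]
is an inner product on the space of all real tempered distributions. The $k$th coefficients of $(x+\partial)u$ and $(x-\partial)u$ are $\sqrt{2k+2}\,\hat u_{k+1}$ and $\sqrt{2k}\,\hat u_{k-1}$. It follows that $[(x+\partial)u,v]=2[u,(x-\partial)v]$.

The operators $x\pm\partial$ generate the Weyl algebra. Thus every operator $T$ with coefficients in $\Q[x]$ has an adjoint $T^\dagger$ of the same kind for this inner product, depending linearly on $T$. Define $S$ by $S^*=\sum_{i=1}^4T_i^\dagger T_i$. Since $[S^*u,u]=\sum_i[T_iu,T_iu]$, the real tempered solutions are as stated. In particular $S\in\PSO(N)$. A constant factor clears the denominators.

Finally, probability measures are tempered. A combination $cp+c'\gamma$ with $c\ne0$ is non-negative for some $c'$ if and only if $c\Theta$ is bounded below on $[0,\infty)$. This gives the criterion.
\end{proof}

The third ingredient codes an arbitrary integer vector by one real number. Its proof is in Appendix \ref{app}.

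\begin{lem}\label{lem:code}
Let $d\ge1$. There are non-constant polynomials $\phi_0,\dots,\phi_J\in\Z[x]$ vanishing at $0$, and homogeneous quartic polynomials $F_0,\dots,F_d\in\Z[K_0,\dots,K_J]$, with the following property. For every $y\in\Z^{d+1}$ there is a sequence of points $x\to\infty$, with accompanying vectors $K\in\Z^{J+1}$, along which
\[
\phi_n(x)=2\pi K_n+O(1/x)\quad(0\le n\le J),\qquad F_s(K)=y_s\quad(0\le s\le d).
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:undec}]
For an operator with integer coefficients, membership of $\PSO(N)$ is the decidable condition $S^*\gamma=0$. The suprema in Lemma \ref{lem:upper} are uniformly computable real numbers, being suprema of explicit polynomials times $\gamma$. So the condition in that lemma is $\Pi^0_2$. This proves the ``if'' part of (a) and the upper bound in (b).

Now let $P\in\Z[a,y_1,\dots,y_d]$. Choose $D\ge1$ at least as large as the degree of $P$ in $y$, and put
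\[
\widetilde P(a,y_0,\dots,y_d)=y_0^DP(a,y_1/y_0,\dots,y_d/y_0).
\]
Take $\phi_n$ and $F_s$ from Lemma \ref{lem:code}, and put $B=4D\max_n\deg\phi_n+1$. Let $\tau\in\Q[t]$ be a Taylor polynomial of $\arcsin$ with $\tau(\sin\vartheta)=\vartheta+O(\vartheta^{2B})$ as $\vartheta\to0$. Define
\begin{align*}
V&=x\sum_{n=0}^J(1-\cos\phi_n),&
\Phi_s&=F_s\big(\phi_0-\tau(\sin\phi_0),\dots,\phi_J-\tau(\sin\phi_J)\big),\\
U_a&=V+4\Big(\frac{\Phi_0}{1559}-1\Big)^2+\widetilde P(a,\Phi)^2,&
\Theta_a&=V+\Phi_1^2\,(U_a-1).
\end{align*}
Here $1559$ is the integer nearest to $(2\pi)^4$. The functions $\Theta_a$ lie in $\mathcal E$ and depend polynomially on $a$. They are unbounded above on $[0,\infty)$, since $\Theta_a(x)\ge2x$ whenever $x\ge1$ and $\cos\phi_0(x)=-1$.

Fix $a$, and let $K_n$ be an integer nearest to $\phi_n(x)/2\pi$. If $x>0$ and $V(x)<1$, then $\phi_n-2\pi K_n=O(x^{-1/2})$, and so $\phi_n-\tau(\sin\phi_n)=2\pi K_n+O(x^{-B})$. By homogeneity and the choice of $B$, as $x\to\infty$ within $\{V<1\}$,
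\begin{equation}\label{eq:read}
\Phi_s=(2\pi)^4F_s(K)+o(1),\qquad\widetilde P(a,\Phi)=(2\pi)^{4D}\widetilde P(a,F(K))+o(1).
\end{equation}

Suppose that $x$ is large and $\Theta_a(x)<0$. Then $U_a(x)<1$, so \eqref{eq:read} applies. The numbers $y_s=F_s(K)$ are integers, and the last two terms of $U_a$ force $y_0=1$ and $\widetilde P(a,y)=0$. Thus
\begin{equation}\label{eq:sound}
P(a,y_1,\dots,y_d)=0,\qquad\Theta_a(x)\ge-C(1+y_1^2),\qquad\max_s|y_s|\le x^B .
\end{equation}

Conversely, let $(y_1,\dots,y_d)$ be an integer zero of $P(a,\cdot)$, and apply Lemma \ref{lem:code} to $(1,y_1,\dots,y_d)$. Along the resulting sequence $V\to0$. By \eqref{eq:read}, $U_a$ tends to $4((2\pi)^4/1559-1)^2<1/2$, and $\Theta_a$ tends to a limit that is at most $-y_1^2$.

We conclude that $\Theta_a$ is unbounded below on $[0,\infty)$ if and only if $y_1$ is unbounded on the integer zeros of $P(a,\cdot)$. Together with \eqref{eq:pi2} and Proposition \ref{prop:real}, this completes the proof of (a). Taking $A$ to be $\Pi^0_2$-complete proves (b).

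For (c), enlarge $g$ so that it is defined and strictly increasing on $\N_0$, with $g(b)\ge b^2$. By Theorem \ref{thm:dprm} there is $P$, not involving $a$, whose integer zeros project onto
\[
\{(y_1,y_2):\ y_1\ge0,\ y_2\ge g(y_1)\}.
\]
Let $\Theta$, $p$ and $S$ be constructed as above. Since $y_1$ is unbounded, $S$ is characterising.

In \eqref{eq:sound} we now have $g(y_1)\le x^B$. Hence $\Theta\ge-Cb^2$ on $[0,g(b)^{1/B}]$, with $C$ independent of $b\ge1$. Put $u_b=c_0b^{-2}(p-\gamma\int p)$ for a small constant $c_0>0$. Then $(\gamma+u_b)_-$ vanishes for $x\le g(b)^{1/B}$ and is at most $|p|$ elsewhere. As $p$ has Gaussian decay, $\int(\gamma+u_b)_-=o(1/g(b))$. On the other hand, $\|u_b\|_{L^1}$ is a positive multiple of $b^{-2}$. Lemma \ref{lem:trunc} now gives the variables $W_b$.
\end{proof}

\appendix

\section{Further proofs}\label{app}

\noindent\textbf{Proof of Lemma \ref{lem:fred}.} The argument is a supremum-norm analogue of the Fredholm theory of globally elliptic operators \cite[Chapter IV]{Shu01}. Let $\mathcal B^s$ be the completion of the complex space $C_c^\infty(\R)$ under $\|\cdot\|_s$. It contains the Schwartz class, and $\mathcal B^0=C_0(\R)$. By the Arzel\`a--Ascoli theorem, the inclusion $\mathcal B^{s+1}\subset\mathcal B^s$ is compact.

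Given $\mu_\pm$, fix a smooth real function $w$ equal to $\mu_\pm x^2/2$ for $\pm x\ge1$, and put $T_w=e^{-w}Te^w$. If $T$ has degree $k$, then $T_w:\mathcal B^{s+k}\to\mathcal B^s$ is bounded.

\emph{First order factors.} Let $\re\lambda\ne\mu_\pm$ and $\chi_\lambda=\lambda x^2/2-w$. We claim that $(\partial-\lambda x)_w=\partial-\chi_\lambda'$, as a map $\mathcal B^{s+1}\to\mathcal B^s$, is:
\begin{itemize}
\item[(I)] surjective, with kernel spanned by $e^{\chi_\lambda}$, if $\re\lambda<\min(\mu_+,\mu_-)$;
\item[(II)] injective, with range $\{h:\int e^{-\chi_\lambda}h=0\}$, if $\re\lambda>\max(\mu_+,\mu_-)$;
\item[(III)] bijective otherwise.
\end{itemize}
The statements about kernels are immediate, as is the necessity of the condition in (II). Let $h\in C_c^\infty(\R)$, subject to that condition in case (II), and put
\[
f(x)=e^{\chi_\lambda(x)}\int_{x_0}^xe^{-\chi_\lambda}h.
\]
Here $x_0=0$ in case (I). Otherwise $x_0$ is an end of the line at which $\re\chi_\lambda\to+\infty$; in case (II) both ends give the same function. Then $f$ is a Schwartz function and $f'=\chi_\lambda'f+h$. For $c>0$ and $x\ge0$ we have the standard estimate
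\[
\int_x^\infty\frac{e^{c(x^2-y^2)}}{(1+y)^s}\,dy+\int_0^x\frac{e^{c(y^2-x^2)}}{(1+y)^s}\,dy\le\frac{C}{(1+x)^{s+1}}.
\]
This gives $|f|\le C\|h\|_s(1+|x|)^{-s-1}$. Differentiating the equation gives $|f^{(k)}|\le C\|h\|_s(1+|x|)^{k-s-1}$ for $k\le s+1$. Thus $\|f\|_{s+1}\le C\|h\|_s$, and the claim follows by density.

Now let $T$ have degree $k$, and suppose that its symbol has $k$ roots, none with real part $\mu_+$ or $\mu_-$. Up to terms of lower degree, $T$ is a constant times the product of the corresponding factors $\partial-\lambda x$, taken in any order. The terms of lower degree act compactly, so $T_w:\mathcal B^k\to\mathcal B^0$ is Fredholm. The annihilator of its range consists of the finite measures $e^wv$ with $T^*v=0$.

(a) Take $T=S$ and $w=0$. Since $S$ has closed range, so does its Banach space adjoint. The distance from $\nu$ to the kernel of this adjoint is therefore at most $C\Delta_S(W)$. That kernel is the finite-dimensional space of integrable solutions. Taking real parts, we find a real integrable solution $v$ with $\|\nu-v\|\le C\Delta_S(W)$. Then $|1-\int v|\le C\Delta_S(W)$, and $u=v-\gamma\int v$ is as required.

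(b) Write $S=G\Lambda$. The symbol $\sigma_\Lambda$ is an arbitrary real polynomial of degree at most $n$. Regularity and condition (i) of Definition \ref{def:typ} define an open, dense, semialgebraic set of symbols, which therefore has full measure. Fix such a symbol, and fix $\mu_\pm$.

The map $u\mapsto v=(\partial+x)u$ identifies the solutions modulo $\gamma$ with the kernel of $\Lambda^*$. By Lemma \ref{lem:amp}(a), $u\in E(\mu_+,\mu_-)$ if and only if $e^wv$ is integrable. Hence
\[
\dim E(\mu_+,\mu_-)=\dim\operatorname{coker}\Lambda_w.
\]
Counting the factors of types (I) and (II) gives
\[
\dim\operatorname{coker}\Lambda_w-\dim\ker\Lambda_w=k(\mu_+)+k(\mu_-)-n.
\]
So the equality in condition (ii) holds exactly when $\Lambda_w$ is injective or surjective.

We exhibit one such $\Lambda$, with complex coefficients. If $\beta$ is a root of type (I) and $\alpha$ is a root of type (II), then $(\partial-\beta x)_w(\partial-\alpha x)_w$ is bijective. Indeed, the kernel of the left factor is complementary to the range of the right factor, because
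\[
\int e^{\chi_\beta-\chi_\alpha}=\int e^{(\beta-\alpha)x^2/2}\,dx\ne0.
\]
Form as many such pairs as possible. The unpaired factors are all injective or all surjective, and so the same is true of the full product.

The complex operators $\Lambda$ with the given symbol form an affine space, on which $\Lambda_w$ is a holomorphic Fredholm family. Locally, its cokernel is that of a finite holomorphic matrix. So the operators for which the equality fails form an analytic subset, which is proper by the preceding paragraph. Its real points have Lebesgue measure zero.

Only finitely many pairs $\mu_\pm$ need be considered, since $E(\mu_+,\mu_-)$ depends only on their positions among the numbers $\re\lambda_j$. Finally, by upper semicontinuity of the dimension of the cokernel, the set where (ii) fails is relatively closed among regular operators satisfying (i). It is thus measurable, and Fubini's theorem completes the proof. \hfill$\Box$

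\vspace{3mm}

\noindent\textbf{Proof of Lemma \ref{lem:code}.} Put $n_s=6+3s$, $J=n_d$, $L=J+1$ and $M=4L+4$. Define
\[
\phi_n(x)=x^n(x^M+x^{M-L-1}),\qquad
F_s(K)=-\det\begin{pmatrix}
K_0&K_1&K_2&K_3\\
K_1&K_2&K_3&K_4\\
K_2&K_3&K_4&K_5\\
K_{n_s-3}&K_{n_s-2}&K_{n_s-1}&K_{n_s}
\end{pmatrix}.
\]
Fix $y\in\Z^{d+1}$. For integers $k_0,k_1$ and $z\ge1$, consider the integers
\begin{equation}\label{eq:K}
K_n=k_0z^n+nk_1z^{n-1}+\binom n2z^{n-2}+\sum_{s:\,n_s\le n}y_sz^{n-n_s}.
\end{equation}

\emph{These vectors satisfy $F_s(K)=y_s$.} Denote the columns of the matrix by $C_1,\dots,C_4$, and replace $C_4$ by $C_4-3zC_3+3z^2C_2-z^3C_1$. This operation annihilates every sequence $Q(n)z^n$ with $\deg Q\le2$. As the $n_s$ are at least $6$ and are spaced three apart, the new column is $(0,0,0,y_s)^{\mathsf T}$. Thus $F_s(K)=-y_s\det(K_{i+j})_{0\le i,j\le2}$.

Let $\mathcal L$ be the linear form on polynomials in $t$ that sends $1,t,t^2$ to $k_0,k_1,1$, and all higher powers to $0$. For $n\le5$ we have $K_n=\mathcal L((z+t)^n)$. The change of basis from $1,z+t,(z+t)^2$ to $1,t,t^2$ is unitriangular, so
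\[
\det(K_{i+j})_{0\le i,j\le2}=\det\begin{pmatrix}k_0&k_1&1\\k_1&1&0\\1&0&0\end{pmatrix}=-1.
\]

\emph{Choice of $x$, $k_0$ and $k_1$.} Let $z\to\infty$ through multiples of $M$. For $x\ge z$, use $\kappa=\phi_0(x)/2\pi$ as the variable, and write $t=x-z$. Let $\kappa_*$ be the value at which $\kappa t^2=1$. At that point $\kappa\asymp z^M$ and $t\asymp z^{-M/2}$.

On the interval $I=[\kappa_*,\kappa_*+z^{L+1}]$ we have $dx/d\kappa=O(z^{1-M})$, so $t$ varies by $O(z^{L+2-M})$. Since $M=4L+4$, it follows that, uniformly on $I$,
\begin{equation}\label{eq:small}
\kappa t^2=1+O(z^{-L}),\qquad t=O(z^{-2L-2}),\qquad\kappa t^j=O(z^{-L})\quad(3\le j\le J).
\end{equation}
Also, with $c=(L+1)/M^2$ and uniformly on $I$,
\[
\frac{d(\kappa t)}{d\kappa}=t+\frac{\phi_0(x)}{\phi_0'(x)}=t+\frac xM+cx^{-L}(1+o(1))=\frac zM+cz^{-L}(1+o(1)).
\]

Put $\beta=\sum_sy_sz^{-n_s}$, and let $\kappa$ run through $I\cap(\beta+\Z)$. Since $z/M$ is an integer, each step advances $\kappa t$ modulo $1$ by $cz^{-L}(1+o(1))$. There are at least $z^{L+1}-1$ steps, so for large $z$ it makes a full turn. At some step, therefore,
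\[
\kappa=k_0+\beta,\qquad\kappa t=k_1+O(z^{-L}),\qquad k_0,k_1\in\Z.
\]
For the corresponding $x$ and $0\le n\le J$, the binomial theorem and \eqref{eq:small} give
\[
\frac{\phi_n(x)}{2\pi}=\kappa(z+t)^n=(k_0+\beta)z^n+nk_1z^{n-1}+\binom n2z^{n-2}+O(z^{J-L}).
\]
The terms of $\beta z^n$ with $n_s>n$ are $O(1/z)$. So the right side is $K_n+O(1/z)$, with $K_n$ as in \eqref{eq:K}. As $x\sim z$, the lemma follows. \hfill$\Box$

\begin{thebibliography}{COW16}

\bibitem[AK22]{AK22}
\textsc{Adamczewski, B., Konieczny, J.} (2022)
\newblock Bracket words: a generalisation of Sturmian words arising from generalised polynomials. arXiv:2203.10814.

\bibitem[AGG22]{AGG22}
\textsc{Azmoodeh, E., Gasbarra, D., Gaunt, R. E.} (2022)
\newblock Polynomial Stein operators: a noncommutative algebra perspective. arXiv:2212.07321.

\bibitem[AGG23]{AGG23}
\textsc{Azmoodeh, E., Gasbarra, D., Gaunt, R. E.} (2023)
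\newblock An asymptotic approach to proving sufficiency of Stein characterisations.
\newblock \emph{ALEA Lat. Am. J. Probab. Math. Stat.} \textbf{20}, 127--152.

\bibitem[COW16]{COW16}
\textsc{Chonev, V., Ouaknine, J., Worrell, J.} (2016)
\newblock On the Skolem problem for continuous linear dynamical systems.
\newblock In \emph{Proceedings of ICALP 2016}. arXiv:1506.00695.

\bibitem[GR05]{GR05}
\textsc{Goldstein, L., Reinert, G.} (2005)
\newblock Distributional transformations, orthogonal polynomials, and Stein characterizations.
\newblock \emph{J. Theoret. Probab.} \textbf{18}, 237--260.

\bibitem[IS23]{IS23}
\texts{}\textsc{Ibrahim, A., Salvy, B.} (2023)
\newblock Positivity certificates for linear recurrences. arXiv:2306.05930.

\bibitem[Lac03]{Lac03}
\textsc{Laczkovich, M.} (2003)
\newblock The removal of $\pi$ from some undecidable problems involving elementary functions.
\newblock \emph{Proc. Amer. Math. Soc.} \textbf{131}, 2235--2240.

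\bibitem[Mat93]{Mat93}
\textsc{Matiyasevich, Yu. V.} (1993)
\newblock \emph{Hilbert's Tenth Problem}. MIT Press.

\bibitem[NP12]{NP12}
\textsc{Nourdin, I., Peccati, G.} (2012)
\newblock \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press.

\bibitem[Ric68]{Ric68}
\textsc{Richardson, D.} (1968)
\newblock Some undecidable problems involving elementary functions of a real variable.
\newblock \emph{J. Symbolic Logic} \textbf{33}, 514--520.

\bibitem[Shu01]{Shu01}
\textsc{Shubin, M. A.} (2001)
\newblock \emph{Pseudodifferential Operators and Spectral Theory}. Second edition. Springer.

\bibitem[Ste72]{Ste72}
\textsc{Stein, C.} (1972)
\newblock A bound for the error in the normal approximation to the distribution of a sum of dependent random variables.
\newblock In \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, vol.\ 2, 583--602.

\bibitem[Was87]{Was87}
\textsc{Wasow, W.} (1987)
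\newblock \emph{Asymptotic Expansions for Ordinary Differential Equations}. Dover.

\end{thebibliography}
\end{document}
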